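\documentclass[12pt,pre,aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\p}{{\bf p}}
\newcommand{\n}{{\bf n}}
\newcommand{\e}{{\bf e}}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\V}{{\cal V}}
\newcommand{\K}{{\cal K}}
\newcommand{\DR}{{\cal D}}

\begin{document}

\title{Local Minima of the Quantizer Energy and Shannon's Limit\\ for Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean squared error $D$ of a quantizer is the potential energy of a system of interacting particles, and descent algorithms find only its local minima. We prove that for a Gaussian source in high dimension $d$, every local minimum lies close to Shannon's distortion-rate curve when the rate is measured by the output entropy. For any covariance matrix, with largest eigenvalue $\lambda_1$, and any number $N$ of particles, the relative gap is at most a universal constant times $[\lambda_1\ln(d+\ln N)/D]^{1/3}$. To the same accuracy, the error is distributed over the principal directions by reverse water-filling, and the configuration contains a subset of nearly the same energy that is nearly a ground state. For the standard Gaussian source in sufficiently high dimension we also compare local and global minima at the same $N$. If $\ln N=o(d)$ and $N\to\infty$, every local minimum lowers the error by the optimal amount $(2+o(1))\ln N$. If $\ln N\le d^{1/3}$, it is within a universal additive constant of the ground state. For all $N$ above a universal constant, it achieves a universal fraction of the optimal error reduction. Only stability against small displacements of single particles is assumed.
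\end{abstract}

\maketitle

\section{Introduction}

A many-particle system that is quenched rarely reaches a ground state. It stops at a local minimum of its potential energy, called an inherent structure \cite{St82}. One would like to know how far above the ground state these minima can lie. Rigorous answers are scarce, because local minimality constrains only infinitesimal changes.

Torquato \cite{To10} placed the quantizer problem in this setting by writing the quantizer error as a many-body energy built from the void exclusion probability. He compared it with the packing, covering and number-variance problems, and suggested that it becomes the easiest of the four in high dimensions, the error ceasing to depend on the configuration. This cannot hold for every configuration, as the hypercubic lattice shows. It is natural to ask whether it holds for the {\it stable} ones. Simulations in low dimensions have found that quenches of the quantizer energy from very different initial states reach nearly the same energy \cite{Kl19}.

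The same question is basic in data compression. Shannon \cite{Sh59} determined the least error attainable at a given rate in high dimension, and showed that random codebooks attain it. In practice, however, codebooks are trained by descent methods such as Lloyd's algorithm \cite{Ll82,Gr98}, known in statistics as $k$-means. Shannon's theorem gives no upper bound on the error of a locally optimal codebook.

We supply such a bound for Gaussian sources. In high dimension, and in a range of errors that includes every fixed rate for a source with a bounded spectrum and a nonvanishing error per coordinate, all stable configurations attain Shannon's limit asymptotically once their output is entropy coded. For the isotropic source we go further and control every Voronoi cell. This gives a direct comparison with the ground state at the same number of particles, which is asymptotically sharp when that number is large but subexponential in $d$.

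The mechanism is as follows. A particle is stable only if the gain from moving its cell walls does not exceed the cost of leaving its centroid. This limits the rate at which the probability of the cell grows when the walls are pushed outward. That probability is a log-concave function of the distance pushed, so the infinitesimal bound extends to all distances. The result is a free-energy inequality that compares the cell with an arbitrary probability distribution.

Section~\ref{def} contains definitions and the inequalities we quote. In Sec.~\ref{problem} we review earlier work and state the two theorems. Section~\ref{cells} treats the geometry of a stable cell, and Sec.~\ref{reform} gives the free-energy inequality. The theorems are proved in Secs.~\ref{general} and \ref{iso}. In Sec.~\ref{conc} we describe what remains open.

\section{Definitions and Preliminaries}
\label{def}

The {\it source} is a centered Gaussian vector $\X$ in $\mathbb{R}^d$ with law $\gamma$. We choose coordinates in which its covariance is $\Sigma={\rm diag}(\lambda_1,\ldots,\lambda_d)$, with $\lambda_1\ge\cdots\ge\lambda_d>0$. A {\it configuration} consists of $N\ge2$ distinct particles $\p_1,\ldots,\p_N$. Let $r(\x)=\min_i|\x-\p_i|$. The {\it energy} is
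\begin{equation}
D=\E\, r(\X)^2=2\int_0^\infty R\,E_V(R)\,dR,
\end{equation}
where $E_V(R)$ is the probability that a sphere of radius $R$ about $\X$ contains no particle. The ground-state energy for $N$ particles is $D_{min}(N)$.

A configuration is {\it stable} if each $\p_i$ is a local minimizer of $D$ when the other particles are held fixed. Every local minimum of $D$ is stable.

The Voronoi cell $\V_i$ of $\p_i$ has probability $P_i=\gamma(\V_i)$. We put $H_i=\ln(1/P_i)$, and $H=\sum_iP_iH_i\le\ln N$ is the {\it entropy} of the quantizer. Brackets $\langle\cdot\rangle_i$ denote the average over $\X$ conditioned on $\X\in\V_i$. Within a cell we use the variable $\z=\x-\p_i$ and write
\begin{equation}
M_i=\langle\z\z^T\rangle_i,\qquad D_i=\langle|\z|^2\rangle_i,\qquad
\psi_i(\x)=\tfrac12\left[|\x-\p_i|^2-r(\x)^2\right].
\end{equation}
The function $\psi_i$ is nonnegative and vanishes exactly on $\V_i$.

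We write $S(\Y)$ for the differential entropy of a random vector and $\K(\Y)$ for the relative entropy of its law with respect to $\gamma$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. In all proofs we scale so that $\lambda_1=1$.

We use the following known facts.

\noindent(i) {\it Concentration} \cite{Br76,Le01}. The measure $\gamma$ conditioned on a convex set has covariance at most $\Sigma$. It satisfies ${\rm Var}\,u\le\E|\nabla u|^2$, and $\E e^{t(u-\E u)}\le e^{t^2/2}$ for 1-Lipschitz $u$. By Jensen's inequality, for such $u$ and any event $A$,
\begin{equation}
\Pr(A)\le\exp\left[-\tfrac12\left(\E[u\,|\,A]-\E u\right)^2\right].
\label{conc-ineq}
\end{equation}

\noindent(ii) {\it Concavity and isoperimetry.} If $U$ is convex and $P(s)=\gamma\{U\le s\}$, then $\ln P(s)$ \cite{Pr73} and $\Phi^{-1}(P(s))$ \cite{Eh83} are concave where they are finite. If $\Sigma=I$, $\gamma(W)\le1/2$, and $W$ contains the $t$-neighborhood of $A$, then $\gamma(A)\le e^{-t^2/2}\gamma(W)$ \cite{Le01}.

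\noindent(iii) {\it Log-concave densities.} Let $\z$ have a log-concave density $f$ on $\mathbb{R}^d$, $d\ge2$, with mean zero and covariance $M$. Then $f\le e^df({\bf 0})$ \cite{Fr97}, ${\rm Var}\ln f(\z)\le d$ \cite{Fr16}, and $\E(\z\cdot\e)^2\le C(\E|\z\cdot\e|)^2$ for every $\e$ \cite{Br14}. With $\ell^2=C\|M\|\ln d$, where $\|M\|$ is the operator norm, every 1-Lipschitz $u$ satisfies ${\rm Var}\,u\le\ell^2$ and $\Pr(|u-\E u|\ge t)\le3e^{-t/\ell}$ \cite{Kl23}.

\noindent(iv) {\it Entropy} \cite{Co06}. For independent vectors in $\mathbb{R}^d$,
\[
e^{2S(\Y+\Y')/d}\ge e^{2S(\Y)/d}+e^{2S(\Y')/d}.
\]
The same holds for conditional entropies when the vectors are conditionally independent. For $U\ge0$ and any $\Y$, Gibbs' inequality states that
\begin{equation}
-\ln\E e^{-U(\X)}\le\K(\Y)+\E U(\Y).
\label{gibbs}
\end{equation}

\section{Problem Statement and Background}
\label{problem}

\subsection{Shannon's Limit}

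The distortion-rate function $\DR$ of the source is given parametrically by \cite{Co06}
\begin{equation}
\DR\left(\frac12\sum_k\ln\frac{\lambda_k}{\min(\lambda_k,\theta)}\right)=\sum_k\min(\lambda_k,\theta),\qquad 0<\theta\le\lambda_1 .
\label{water}
\end{equation}
Its slope is $-2\theta\ge-2\lambda_1$. The assignment of the error $\min(\lambda_k,\theta)$ to the $k$th coordinate is called {\it reverse water-filling}. For $\Sigma=I$, $\DR(H)=d\,e^{-2H/d}$. Every configuration obeys
\begin{equation}
D\ge\DR(H)\ge\DR(\ln N).
\label{converse}
\end{equation}
Random codebooks attain this bound asymptotically at a fixed rate per coordinate. The counterpart for a uniform source is Zador's limit $1/(2\pi e)$ \cite{Za82}.

\subsection{Local Minima}

In one dimension a Gaussian source has a unique locally optimal quantizer for each $N$ \cite{Ki83}. Gray and Karnin \cite{Gr82} showed that uniqueness fails for vector quantizers. For general data, local minima can be arbitrarily bad, and the constant-factor guarantees of Ref.~\cite{Ka04} rely on relocating particles over finite distances. Graf, Luschgy and Pag\`es \cite{Gr12} proved that cells meeting a fixed compact set have probability of order $1/N$, for {\it global} minima in fixed dimension. Among lattices with a uniform source, the optimum has an isotropic error \cite{Za96}, and so does every local optimum \cite{Ag23}. We know of no earlier theorem that derives Shannon's limit for a Gaussian source from local optimality.

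Force balance alone, which says that each particle sits at the centroid of its cell, is not enough. For $\Sigma=I$ the configuration $\{\pm\sqrt{2/\pi}\}^d$ is balanced and has $D=(1-2/\pi)d$, whereas $\DR(H)=d/4$. The optimal scalar quantizer placed on a line is also balanced, and has $d-D<1$ for every $N$.

\subsection{Statement of Results}

Let $J$ be the index of the cell containing $\X$, and let $m_k=\E(X_k-p_{J,k})^2$, so that $D=\sum_km_k$.

\medskip
\noindent{\bf Theorem 1:} {\sl Consider any Gaussian source and any stable configuration. Put $L=\ln(d+\ln N)$ and $\varepsilon=(\lambda_1L/D)^{1/3}$.

\noindent(a) The energy and entropy satisfy
\begin{equation}
(1-C\varepsilon)\,D\le\DR(H)\le D.
\end{equation}
(b) If $\theta_D$ solves $\sum_k\min(\lambda_k,\theta_D)=D$, then
\[
\sum_k|m_k-\min(\lambda_k,\theta_D)|\le C\varepsilon D.
\]
(c) Keep only the particles with $P_i\ge e^{-H-1}$. Their number $N'$ and energy $D'\ge D$ satisfy $(1-C\varepsilon)D'\le\min\{D,D_{min}(N')\}$.}
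\medskip

The theorem is informative when $D$ is large compared with $\lambda_1L$. For $\Sigma=I$ and $\ln N=O(d)$, the bound (\ref{converse}) gives $\varepsilon=O((\ln d/d)^{1/3})$.

The second theorem involves neither entropy coding nor the removal of particles. For $\Sigma=I$ we call $g=d-D$ the {\it gain}. It is the reduction in error relative to one particle at the origin. By (\ref{converse}), $g\le\min(d,2\ln N)$ for every configuration.

\medskip
\noindent{\bf Theorem 2:} {\sl There are universal constants $c_0$, $d_0$ and $C$ such that the following holds for $\Sigma=I$, $d\ge d_0$ and every stable configuration.

\noindent(a) For every $N$, $\ g\ge\min\{c_0d,\ \ln N-C\}$.

\noindent(b) Suppose that $\ln N\le c_0d/2$, and put $\omega=1+(\ln N)\sqrt{\ln(Nd)/d}$. Then
\begin{equation}
D\le D_{min}(N)+C\omega,\qquad |g-2\ln N+\ln(1+\ln N)|\le C\omega,
\end{equation}
and every cell has $P_i\ge e^{-C\omega}/N$.}
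\medskip

The quantity $\omega$ is bounded when $\ln N\le d^{1/3}$. It is $o(\ln N)$ when $N\to\infty$ and $\ln N=o(d)$.

\section{Geometry of a Stable Voronoi Cell}
\label{cells}

From now on the configuration is stable. Fix a cell $\V=\V_i$. In the variable $\z$ it is the polyhedron $\z\cdot\n_j\le h_j$, where $j$ runs over the neighbors with which it shares a facet, $|\n_j|=1$, and $\p_j-\p_i=2h_j\n_j$. For these neighbors
\begin{equation}
|\x-\p_i|^2-|\x-\p_j|^2=4h_j(\z\cdot\n_j-h_j).
\label{bisector}
\end{equation}
Let $f$ be the conditional density of $\z$ on the closed cell, and let $a_j$ be its integral over the $j$th facet. In surface integrals, $h$ stands for $h_j$ on the $j$th facet. The central quantity is
\begin{equation}
\kappa_i=\sum_j\frac{a_j}{2h_j}=\int_{\partial\V}\frac{f}{2h}.
\end{equation}

\subsection{Force and Stiffness}

The first two derivatives of the energy are classical \cite{Po82}. We need only their single-particle form.

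\medskip
\noindent{\bf Lemma 1:} {\sl We have $\langle\z\rangle_i={\bf 0}$, and for every unit vector $\e$,}
\begin{equation}
\int_{\partial\V}\frac{(\z\cdot\e)^2}{2h}\,f\le1.
\label{stable}
\end{equation}

\noindent{\it Proof.} Move $\p_i$ by $t\e$ without changing the cells. The energy changes by $P_i(t^2-2t\langle\z\cdot\e\rangle_i)$, so $\langle\z\rangle_i={\bf 0}$. Now let $\z$ lie in a compact subset of the relative interior of facet $j$. At the point $\z+u\n_j$, with $u=O(t)$, the squared distance to the moved particle exceeds that to $\p_j$ by $4h_ju-2t\,\z\cdot\e+O(t^2)$. Assigning these points to the nearer particle saves
\[
P_i\,t^2\,\frac{(\z\cdot\e)^2}{2h_j}f(\z)+o(t^2)
\]
per unit area. The total saving cannot exceed $P_it^2$. Let $t\to0$, and then let the compact subsets exhaust the facets. $\square$
\medskip

We will repeatedly apply the divergence theorem to the field $f\z$, whose flux density through $\partial\V$ is $hf$. Since $\nabla\ln f=-\Sigma^{-1}(\z+\p_i)$,
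\begin{equation}
\int_{\partial\V}hf=d-{\rm tr}\,\Sigma^{-1}M_i\le d.
\label{cone}
\end{equation}
Concavity of $\ln f$ and fact (iii) give $\z\cdot\nabla\ln f\le\ln f(\z)-\ln f({\bf 0})\le d$. Hence, for any closed convex set $B$ with the origin in its interior,
\begin{equation}
\int_{\partial\V\cap B}hf\le\int_{\V\cap B}\nabla\cdot(f\z)\le2d\int_{\V\cap B}f.
\label{coneB}
\end{equation}

\subsection{Thick Cells}

Let $d\ge2$ and $0<\theta\le1$. We call the cell {\it $\theta$-thick} if there is an orthogonal projection $\Pi$, of some rank $n\ge1$, such that the set $B=\{|\Pi\z|^2\le n\theta\}$ has conditional probability at most $d^{-8}$. Summing (\ref{stable}) over an orthonormal basis of the range of $\Pi$ then gives
\begin{equation}
\int_{\partial\V\setminus B}\frac{f}{2h}\le\frac1\theta .
\label{outside}
\end{equation}
To control the part of the boundary inside $B$, we show that no facet is very close to the particle. Put $\sigma_j=|\Sigma^{1/2}\n_j|\le1$.

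\medskip
\noindent{\bf Lemma 2:} {\sl In a $\theta$-thick cell, $\sigma_j/h_j\le20\sqrt{d/\theta}$ for every facet. If $\Sigma=I$, then also}
\begin{equation}
\kappa_i\le(1+400\,d^{-6})/\theta.
\label{kappa}
\end{equation}

\noindent{\it Proof.} Let $\tilde f$ be the density of $\tilde\z=\Sigma^{-1/2}\z$, and put $\tilde\p=\Sigma^{-1/2}\p_i$. In these coordinates facet $j$ lies at distance $h_j/\sigma_j$ from the origin, and the integral of $\tilde f$ over the boundary is $A=\sum_j\sigma_ja_j$. Inside the cell $\nabla\tilde f=-(\tilde\z+\tilde\p)\tilde f$. Integrating this identity gives $|\tilde\p|\le A$.

It follows that every one-dimensional marginal of $\tilde f$ has total variation at most $A+1+|\tilde\p|\le2A+1$, and so is bounded by $A+1$. The marginal normal to facet $j$ has mean zero and is supported below $h_j/\sigma_j$. By Markov's inequality it gives mass at least $1/2$ to $[-h_j/\sigma_j,h_j/\sigma_j]$. Therefore
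\begin{equation}
\sigma_j/h_j\le4(A+1).
\label{height}
\end{equation}

By (\ref{cone}), (\ref{outside}) and the Cauchy--Schwarz inequality, the boundary outside $B$ contributes at most $\sqrt{2d/\theta}$ to $A$. By (\ref{coneB}) and (\ref{height}), the boundary inside $B$ contributes at most $8d^{-7}(A+1)\le(A+1)/2$. Thus $A+1\le5\sqrt{d/\theta}$, which proves the first claim.

If $\Sigma=I$, then $1/(2h)\le200\,(d/\theta)\,h$. Using this and (\ref{coneB}) inside $B$, and (\ref{outside}) elsewhere, gives (\ref{kappa}). $\square$

\section{Reformulation of Stability as a Free-Energy Inequality}
\label{reform}

Give each facet a speed $v_j>0$ and define the convex function
\begin{equation}
U(\x)=\max_j\frac{(\z\cdot\n_j-h_j)_+}{v_j}.
\label{U}
\end{equation}
The set $\{U\le s\}$ is the cell with facet $j$ pushed outward by $sv_j$. Its probability $P(s)$ has $P(0)=P_i$ and right derivative $P'(0)=kP_i$, where $k=\sum_jv_ja_j$. By log-concavity, $P(s)\le P_ie^{ks}$ for all $s\ge0$. For $\beta>k$ it follows that
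\begin{equation}
\E e^{-\beta U(\X)}=\beta\int_0^\infty e^{-\beta s}P(s)\,ds\le\frac{\beta}{\beta-k}\,P_i .
\label{partition}
\end{equation}
The natural speeds are $v_j=1/(2h_j)$. For these $k=\kappa_i$, and $U\le\psi_i$ by (\ref{bisector}). Hence
\begin{equation}
\E e^{-\beta\psi_i(\X)}\le2P_i\qquad(\beta\ge2\kappa_i).
\label{partition2}
\end{equation}
For a general covariance we slow down the closest facets, so that the smallest eigenvalue of $\Sigma$ plays no role.

\medskip
\noindent{\bf Lemma 3:} {\sl Suppose $\V_i$ is $\theta$-thick with $\theta\ge1/d$. Then every random vector $\Y$ satisfies}
\begin{equation}
H_i\le\K(\Y)+\frac{1+2/d}{\theta}\,\E\psi_i(\Y)+\frac{80}{d^2}\,\E|\Sigma^{-1/2}(\Y-\p_i)|+\ln(d+2).
\label{free}
\end{equation}

\noindent{\it Proof.} Let $K=d^3/\theta$ and $v_j=\min(1,Kh_j^2)/(2h_j)$. By (\ref{outside}) and (\ref{coneB}),
\[
k\le\frac1\theta+Kd^{-7}\le\frac{1+1/d}{\theta}.
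\]
A term of (\ref{U}) with $Kh_j^2\ge1$ is at most $\psi_i$. Any other term is at most $2|\z\cdot\n_j|/(Kh_j)$, which by Lemma 2 is at most $(40d/K)|\Sigma^{-1/2}\z|$. Now apply (\ref{gibbs}) to $\beta U$ and use (\ref{partition}) with $\beta=(1+2/d)/\theta$. $\square$
\medskip

The conditional law of $\X$ on $\V_i$ has relative entropy $H_i$ and $\psi_i=0$. Lemma 3 therefore says that this law nearly minimizes a free energy among {\it all} probability laws. A related link between temperature and the covariance of a cluster appears in deterministic annealing \cite{Ro90}, where the assignments are soft and the temperature is imposed. Here the assignments are hard, and stability supplies the temperature.

\section{Results for General Gaussian Sources}
\label{general}

We prove Theorem 1. We may assume that $\varepsilon$ is smaller than a universal constant, since otherwise the claims hold for large $C$. In particular $d\ge D$ is large. Put $t=40\sqrt{DL}=40\varepsilon^{3/2}D$, and define $\theta\in[1/d,1)$ by
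\begin{equation}
\sum_k\min(\lambda_k,\theta)=D-t.
\label{theta}
\end{equation}

\subsection{Almost All Cells Are Thick}

Call a cell {\it good} if $D_i\ge D-t/2$. By fact (i), $\E r\ge\sqrt{D-1}$. Conditioned on the union of the other cells, $r$ has mean at most $\sqrt{D-t/2}$. These means differ by at least $t/(8\sqrt D)$. By (\ref{conc-ineq}), the other cells have total probability
\[
\eta\le e^{-t^2/(128D)}\le e^{-12L}.
\]
They contribute at most $\eta\ln(N/\eta)\le2$ to $H$.

Every good cell is $\theta$-thick. Indeed, the ordered eigenvalues $\mu_k$ of $M_i$ satisfy $\mu_k\le\lambda_k$ by fact (i), so
\[
\sum_k(\mu_k-\theta)_+=D_i-\sum_k\min(\mu_k,\theta)\ge t/2.
\]
Let $\Pi$ project onto the eigenvectors with $\mu_k>\theta$, and let $n$ be its rank. Then $\langle|\Pi\z|^2\rangle_i\ge n\theta+t/2$ and $n\theta\le D-t$. As $|\Pi\z|$ has variance at most one, its mean exceeds $\sqrt{n\theta}$ by at least $t/(8\sqrt D)$. By (\ref{conc-ineq}), the conditional probability that $|\Pi\z|^2\le n\theta$ is at most $e^{-12L}\le d^{-8}$.

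\subsection{Adding Noise}

Define $\nu_k$ by $S(X_k\,|\,J,X_1,\ldots,X_{k-1})=\frac12\ln(2\pi e\,\nu_k)$. The chain rule and the maximal entropy of the Gaussian give
\begin{equation}
H=\frac12\sum_k\ln\frac{\lambda_k}{\nu_k},\qquad \nu_k\le m_k .
\label{chain}
\end{equation}
Let
\[
u_k=\min\{\lambda_k,(1-\varepsilon)\theta\},\qquad F=\{k:\nu_k<u_k\},\qquad\tau=\varepsilon/4.
\]
Put $\tau_k=\tau u_k/\lambda_k$ for $k\in F$ and $\tau_k=0$ otherwise. With independent standard normal variables $G_k$, define
\begin{equation}
X'_k=\sqrt{1-\tau_k}\,X_k+\sqrt{\tau_k\lambda_k}\,G_k .
\end{equation}
The vector $\X'$ again has law $\gamma$. We compute the effect of this noise on the energy and on the entropy.

Since $\E r(\X')^2=D$ and $\p_J=\E[\X\,|\,J]$,
\begin{equation}
\Delta\equiv\E\psi_J(\X')=\sum_k\left(1-\sqrt{1-\tau_k}\right)(\lambda_k-m_k)
\le\frac{1+\tau}{2}\sum_k\tau_k(\lambda_k-\nu_k).
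\label{Delta}
\end{equation}
In particular $\Delta\le d\theta$.

Conditioning on $X_1,\ldots,X_{k-1}$ instead of their noisy versions can only lower the entropy of $X_k'$. The conditional entropy power inequality therefore gives
\[
S(X'_k\,|\,J,X'_1,\ldots,X'_{k-1})\ge\tfrac12\ln\left(2\pi e\,[(1-\tau_k)\nu_k+\tau_k\lambda_k]\right).
\]
Let $H'$ be the mutual information between $J$ and $\X'$. Summing over $k$, we obtain
\begin{equation}
H-H'=S(\X'|J)-S(\X|J)\ge\frac12\sum_{k\in F}T_k,\qquad
T_k=\ln\left[1+\tau_k\left(\frac{\lambda_k}{\nu_k}-1\right)\right].
\label{drop}
\end{equation}

Apply Lemma 3 to each good cell, with $\Y$ distributed as $\X'$ given $J=i$, and sum with weights $P_i$. The terms on the right of (\ref{free}) are nonnegative, so that sum may be extended to all cells. The relative entropies then add up to $H'$. Also $\E|\Sigma^{-1/2}(\X'-\p_J)|\le2\sqrt d$. Since $\Delta\le d\theta$, we find
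\begin{equation}
H-H'\le\Delta/\theta+CL.
\label{summed}
\end{equation}

\subsection{Proof of Theorem 1}

For $k\in F$ put $x_k=u_k/\nu_k>1$ and $y_k=1-\nu_k/\lambda_k\in(0,1)$. Then $T_k=\ln(1+\tau x_ky_k)$. Relations (\ref{Delta})--(\ref{summed}) give
\[
\sum_{k\in F}T_k\le(1+\tau)(1-\varepsilon)\sum_{k\in F}\tau y_k+CL.
\]
Because $T_k\ge\ln(1+\tau y_k)\ge(1-\tau/2)\tau y_k$, the first term on the right is at most $(1-\varepsilon/2)\sum T_k$. Thus $\sum T_k\le CL/\varepsilon$. On the other hand $x_ky_k=x_k-u_k/\lambda_k\ge x_k-1$, so concavity of the logarithm gives $T_k\ge\tau\ln x_k$. Consequently
\begin{equation}
\sum_{k\in F}\ln\frac{u_k}{\nu_k}\le\frac{CL}{\varepsilon^2}=C\varepsilon D.
\label{key}
\end{equation}

Let $H_*=\frac12\sum_k\ln(\lambda_k/u_k)$. By (\ref{water}) and (\ref{theta}),
\begin{equation}
\DR(H_*)=\sum_ku_k\ge(1-\varepsilon)(D-t)\ge(1-C\varepsilon)D.
\label{sumu}
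\end{equation}
By (\ref{chain}) and (\ref{key}), $H\le H_*+C\varepsilon D$. The slope of $\DR$ lies in $[-2,0]$, so $\DR(H)\ge(1-C\varepsilon)D$. Together with (\ref{converse}), this proves (a).

For (b), note that $u_k-m_k\le u_k-\nu_k\le\ln(u_k/\nu_k)$ on $F$, and that $u_k\le m_k$ off $F$. Thus (\ref{key}) and (\ref{sumu}) give
\[
\sum_k|m_k-u_k|=D-\sum_ku_k+2\sum_k(u_k-m_k)_+\le C\varepsilon D.
\]
The differences $\min(\lambda_k,\theta_D)-u_k$ are nonnegative and sum to $D-\sum_ku_k\le C\varepsilon D$. This proves (b).

For (c), let $W$ be the union of the cells of the retained particles, and let $r'$ be the distance to the nearest retained particle. Then $N'\le e^{H+1}$, and $\gamma(W)\ge1/(H+1)\ge e^{-L}$ by Markov's inequality. The 1-Lipschitz functions $r$ and $r'$ agree on $W$. Applying (\ref{conc-ineq}) to each gives $\E r'\le\E r+2\sqrt{2L}$. As ${\rm Var}\,r'\le1$, we get $D'\le(1+C\varepsilon)D$. Finally,
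\[
D_{min}(N')\ge\DR(H+1)\ge\DR(H)-2\ge(1-C\varepsilon)D. \qquad\square
\]

\section{Results for the Isotropic Source}
\label{iso}

Theorem 1 leaves open the possibility that most of the particles sit in cells of negligible total probability. We now exclude this for $\Sigma=I$ whenever the gain is a small fraction of $d$. Throughout this section $d$ exceeds a sufficiently large universal constant.

\subsection{Every Cell Has a Thin Shell}

\noindent{\bf Lemma 4:} {\sl In every cell,
\begin{equation}
0.99\sqrt{D_i}<|\z|<1.01\sqrt{D_i}
\label{shell}
\end{equation}
with conditional probability at least $1-d^{-8}$. Consequently the cell is $(0.98D_i/d)$-thick, and $\kappa_i\le1.03\,d/D_i$.}
\medskip

\noindent{\it Proof.} By fact (iii) and Lemma 2, it suffices to show that $\|M_i\|\le CD_i/d$. If $D_i\ge d/4$, this follows from $\|M_i\|\le1$.

Otherwise let $Q=-\z\cdot\nabla\ln f=|\z|^2+\p_i\cdot\z$, whose mean is $D_i<d/4$. Up to a constant, $Q$ equals $-\ln f+|\z|^2/2$. By facts (i) and (iii), its standard deviation is at most $\sqrt d+\sqrt{D_i}\le3\sqrt d/2$. Using $(x-a)_+\le x^2/(4a)$, we get $\langle(Q-d/2)_+\rangle_i\le9/4$.

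Apply the divergence theorem to $f\z\,(\z\cdot\e)^2/|\z|^2$. Since $h\le|\z|$ on the boundary, (\ref{stable}) yields
\[
\left\langle(d-Q)\frac{(\z\cdot\e)^2}{|\z|^2}\right\rangle_i=\int_{\partial\V}hf\,\frac{(\z\cdot\e)^2}{|\z|^2}\le2.
\]
Hence $\langle(\z\cdot\e)^2/|\z|^2\rangle_i\le9/d$. The Cauchy--Schwarz inequality gives $\langle|\z\cdot\e|\rangle_i^2\le9D_i/d$, and fact (iii) bounds the second moment by $CD_i/d$. $\square$

\subsection{Probability of a Cell}

Write $P_i=\Phi(-b_i)$ and $q(x)=2x-\ln(1+x)$. The usual Gaussian tail estimate gives
\begin{equation}
|(b_i)_+^2-q(H_i)|\le C.
\label{tail}
\end{equation}
Among sets of a given Gaussian measure, a half-space has the centroid farthest from the origin. Moreover $\varphi(b)/\Phi(-b)\le(b+\sqrt{b^2+4})/2$ for $b\ge0$ \cite{Bi42}. The centroid ${\bf c}_i$ of a cell, in any configuration, therefore satisfies
\begin{equation}
|{\bf c}_i|^2\le(b_i)_+^2+2.
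\label{centroid}
\end{equation}

\noindent{\bf Lemma 5:} {\sl Every cell of a stable configuration satisfies}
\begin{equation}
(2-\kappa_i)\,(b_i)_+^2\le\kappa_i\,(g+2).
\label{ehrhard}
\end{equation}

\noindent{\it Proof.} We may assume $b=b_i>0$. Take $U$ as in (\ref{U}) with the natural speeds. By fact (ii), $\Phi^{-1}(P(s))\le-b+\alpha s$, where $\alpha=\kappa_i\Phi(-b)/\varphi(b)\le\kappa_i/b$. Thus
\[
\frac{g+|\p_i|^2}{2}=\E\psi_i(\X)\ge\E U(\X)\ge\int_0^\infty\Phi(b-\alpha s)\,ds\ge\frac b\alpha\ge\frac{b^2}{\kappa_i}.
\]
Now use (\ref{centroid}) with ${\bf c}_i=\p_i$. $\square$
\medskip

Call a cell, or its particle, {\it large} if $D_i\ge0.9d$ and {\it small} otherwise. A large cell has $\kappa_i\le1.2$ by Lemma 4, so $(b_i)_+^2\le\frac32(g+2)$. By (\ref{tail}),
\begin{equation}
H_i\le g+C\quad\mbox{for every large cell.}
\label{large}
\end{equation}
The number $N_L$ of large cells is therefore at most $e^{g+C}$.

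\subsection{Absence of Small Cells}

\noindent{\bf Lemma 6:} {\sl There are universal constants $c_0$ and $d_0$ such that a stable configuration with $d\ge d_0$ and $g\le c_0d$ has no small cells.}
\medskip

\noindent{\it Proof.} We choose $c_0$ small and then $d_0$ large. Suppose that the union $W$ of the small cells is nonempty. Since $D_i\le d$ for all $i$, we have $\gamma(W)\le10c_0\le1/2$. Thus large cells exist, and $\ln(2N_L)\le2c_0d$. Define
\[
\Psi(\x)=\min_{i\ {\rm small}}\frac{3d}{D_i}\,\psi_i(\x).
\]
By Lemma 4 and (\ref{partition2}), $\E e^{-\Psi(\X)}\le2\gamma(W)$. By (\ref{gibbs}), every $\Y$ satisfies
\begin{equation}
\ln\frac1{2\gamma(W)}\le\K(\Y)+\E\Psi(\Y).
\label{Wfree}
\end{equation}
We construct a $\Y$ that violates this inequality.

{\it Choice of a scale.} Let $R(\x)$ be the distance to the nearest large particle. The $0.004\sqrt d$-neighborhood of the set $\{R\ge r+0.01\sqrt d\}$ lies in $\{R>r\}\subset W$. By fact (ii), that set has measure at most $e^{-cd}\gamma(W)$. With Lemma 4, it follows that on at least half of $W$, by measure, (\ref{shell}) holds and
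\[
R\le1.01\sqrt{0.9d}+0.01\sqrt d\le0.97\sqrt d.
\]
By Lemmas 2 and 4, each large cell contains a ball of radius $1/(25\sqrt d)$ about its particle. So $R\ge1/(25\sqrt d)$ on $W$. Dividing this range of $R$ dyadically, we find $\rho\le0.97\sqrt d$ and a set $W_1\subset W$ on which (\ref{shell}) holds and $\rho/2\le R\le\rho$, with
\[
\gamma(W_1)\ge\frac{\gamma(W)}{C\ln d}.
\]
Let $\Y_0$ have the law of $\X$ conditioned on $W_1$. Let $\boldsymbol\xi$ be independent of it and uniform in the ball of radius $\rho/10$ about the origin. Put $\Y=\Y_0+\boldsymbol\xi$.

{\it Entropy.} The set $W_1$ is covered by $N_L$ balls of radius $\rho$, so $S(\Y_0)\le S(\boldsymbol\xi)+\ln(10^dN_L)$. For small $c_0$, the entropy power inequality gives
\[
S(\Y)-S(\Y_0)\ge\frac d2\ln\left(1+0.01\,N_L^{-2/d}\right)\ge0.0099\,\frac d2.
\]
Also $\E|\Y|^2-\E|\Y_0|^2\le\rho^2/100\le0.0095\,d$. Since $\K(\Y_0)=-\ln\gamma(W_1)$,
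\begin{equation}
\K(\Y)\le\ln\frac{C\ln d}{\gamma(W)}-0.0002\,d.
\label{KY}
\end{equation}

{\it Energy.} Condition on $\Y_0=\x$, lying in the small cell $\V_i$, and write $r=r(\x)\le\rho$. For each large particle put $R_j=|\x-\p_j|$, so that $R_j\ge\max(r,\rho/2)$. Let
\[
T=\max_{j\ {\rm large}}\left(\boldsymbol\xi\cdot\frac{\p_j-\p_i}{|\p_j-\p_i|}\right)_+\le\frac\rho{10}.
\]
Each marginal of $\boldsymbol\xi$ is sub-Gaussian with scale $C\rho/\sqrt d$. Hence $\E T\le C\rho\sqrt{\ln(2N_L)/d}\le C\rho\sqrt{c_0}$.

If $\Y\in W$, then $\Psi(\Y)=0$. Otherwise the particle $\p_j$ nearest to $\Y$ is large, and
\[
0<2\psi_i(\Y)=r^2-R_j^2+2\boldsymbol\xi\cdot(\p_j-\p_i)\le(r+R_j)(r-R_j+2T).
\]
This forces $R_j\le r+2T$. It follows that $r\ge0.3\rho$ and $2\psi_i(\Y)\le5\rho T$. By (\ref{shell}), $D_i\ge c\rho^2$, so $\Psi(\Y)\le CdT/\rho$. We conclude that
\begin{equation}
\E\Psi(\Y)\le C\sqrt{c_0}\,d.
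\label{PsiY}
\end{equation}

Substituting (\ref{KY}) and (\ref{PsiY}) into (\ref{Wfree}) gives $0.0002\,d\le C\sqrt{c_0}\,d+\ln(C\ln d)$. This is false for small $c_0$ and large $d$. $\square$

\subsection{Proof of Theorem 2}

If $g\le c_0d$, then all cells are large by Lemma 6, and $N\le e^{g+C}$. This proves (a).

Under the hypothesis of (b), $g\le2\ln N\le c_0d$, so again every cell is large. Put $\delta=\sqrt{\ln(Nd)/d}$ and $s_i=D_i/d\le1$. The conditional law on $\V_i$ has relative entropy $H_i$. The maximal entropy of the Gaussian, together with (\ref{large}), gives
\[
\frac d4(1-s_i)^2\le\frac d2(s_i-1-\ln s_i)\le H_i\le2\ln N+C.
\]
Thus $s_i\ge1-C\delta$. By fact (i), the cell is $\theta$-thick with
\[
\theta=\frac1d\left(\sqrt{D_i-1}-4\sqrt{\ln d}\right)^2\ge1-C\delta.
\]
Lemma 2 now shows that $\kappa_i\le\min(1.2,\,1+C\delta)$. Inserting this in (\ref{ehrhard}) and using (\ref{tail}), we obtain
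\begin{equation}
q(H_i)\le g+C\omega\qquad\mbox{for every }i.
\label{lower}
\end{equation}

Next consider any configuration of $N$ particles, stable or not. Its gain is at most $\sum_iP_i|{\bf c}_i|^2$. We have $1\le q'\le2$, and $P\ln[1/(NP)]\le1/(eN)$ for all $P>0$. Hence (\ref{tail}) and (\ref{centroid}) bound this gain by
\[
\sum_iP_i\,q(H_i)+C\le q(\ln N)+2\sum_iP_i\left(\ln\frac1{NP_i}\right)_++C\le q(\ln N)+C.
\]
Some cell of our stable configuration has $H_i\ge\ln N$. Combining the last bound with (\ref{lower}) therefore gives
\[
q(\ln N)\le\max_iq(H_i)\le g+C\omega\le d-D_{min}(N)+C\omega\le q(\ln N)+C'\omega,
\]
with $C'$ universal. Since $q'\ge1$, all three assertions of (b) follow. $\square$

\section{Concluding Remarks and Discussion}
\label{conc}

For Gaussian sources, Torquato's suggestion that the quantizer problem becomes easy in high dimensions holds in a precise form. When $D$ is large compared with $\lambda_1\ln(d+\ln N)$, the energy of a stable configuration is determined to leading order by its entropy, and it takes the least value that information theory permits. In this regime a descent method can stall far from Shannon's curve only at a saddle, where a small displacement of a single particle lowers the energy. Reverse water-filling, usually a design rule imposed on a coder, is forced by stability.

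Three limitations should be noted.

First, at a fixed positive rate $\ln N=Rd$ we have not proved that $D\le(1+o(1))D_{min}(N)$, even for $\Sigma=I$. By Theorem 1, this is equivalent there to $H=\ln N-o(d)$. Theorem 2 gives the optimal gain up to a factor $1-O(\sqrt R)$ for small $R$, and up to a universal constant factor for all $R$. We do not know whether a stable configuration at a positive rate can waste all but an exponentially small fraction of its particles.

Second, Theorem 1 does not reach the high-resolution limit $D\to0$ in fixed dimension, and so it makes no assertion about the uniform source studied in Ref.~\cite{To10}.

Third, the results describe the states at which descent can stop. They do not bound the number of iterations needed to get there. The constants are not optimized, and we have no reason to think that the exponent $1/3$ in Theorem 1 is sharp.

\begin{thebibliography}{99}

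\bibitem{St82} F. H. Stillinger and T. A. Weber, Phys. Rev. A {\bf 25}, 978 (1982).

\bibitem{To10} S. Torquato, Phys. Rev. E {\bf 82}, 056109 (2010); arXiv:1009.1443.

\bibitem{Kl19} M. A. Klatt {\it et al.}, Nat. Commun. {\bf 10}, 811 (2019).

\bibitem{Sh59} C. E. Shannon, IRE Nat. Conv. Rec., Part 4, 142 (1959).

\bibitem{Ll82} S. P. Lloyd, IEEE Trans. Inf. Theory {\bf 28}, 129 (1982); Y. Linde, A. Buzo, and R. M. Gray, IEEE Trans. Commun. {\bf 28}, 84 (1980).

\bibitem{Gr98} R. M. Gray and D. L. Neuhoff, IEEE Trans. Inf. Theory {\bf 44}, 2325 (1998).

\bibitem{Br76} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. {\bf 22}, 366 (1976).

\bibitem{Le01} M. Ledoux, {\it The Concentration of Measure Phenomenon} (American Mathematical Society, Providence, 2001).

\bibitem{Pr73} A. Pr\'ekopa, Acta Sci. Math. (Szeged) {\bf 34}, 335 (1973).

\bibitem{Eh83} A. Ehrhard, Math. Scand. {\bf 53}, 281 (1983).

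\bibitem{Fr97} M. Fradelizi, Arch. Math. {\bf 69}, 515 (1997).

\bibitem{Fr16} M. Fradelizi, M. Madiman, and L. Wang, in {\it High Dimensional Probability VII} (Birkh\"auser, 2016), p. 45. The variance bound is due independently to V. H. Nguyen and L. Wang.

\bibitem{Br14} S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, {\it Geometry of Isotropic Convex Bodies} (American Mathematical Society, Providence, 2014).

\bibitem{Kl23} B. Klartag, Ars Inveniendi Analytica, Paper No. 4 (2023). The tail bound follows from this Poincar\'e inequality by M. Gromov and V. D. Milman, Amer. J. Math. {\bf 105}, 843 (1983).

\bibitem{Co06} T. M. Cover and J. A. Thomas, {\it Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, 2006).

\bibitem{Za82} P. L. Zador, IEEE Trans. Inf. Theory {\bf 28}, 139 (1982).

\bibitem{Ki83} A. V. Trushkin, IEEE Trans. Inf. Theory {\bf 28}, 187 (1982); J. C. Kieffer, {\it ibid.} {\bf 29}, 42 (1983).

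\bibitem{Gr82} R. M. Gray and E. D. Karnin, IEEE Trans. Inf. Theory {\bf 28}, 256 (1982).

\bibitem{Ka04} T. Kanungo {\it et al.}, Comput. Geom. {\bf 28}, 89 (2004).

\bibitem{Gr12} S. Graf, H. Luschgy, and G. Pag\`es, Ann. Probab. {\bf 40}, 1795 (2012).

\bibitem{Za96} R. Zamir and M. Feder, IEEE Trans. Inf. Theory {\bf 42}, 1152 (1996).

\bibitem{Ag23} E. Agrell and B. Allen, IEEE Trans. Inf. Theory {\bf 69}, 7650 (2023); arXiv:2202.09605.

\bibitem{Po82} D. Pollard, Ann. Probab. {\bf 10}, 919 (1982).

\bibitem{Ro90} K. Rose, E. Gurewitz, and G. C. Fox, Phys. Rev. Lett. {\bf 65}, 945 (1990); K. Rose, IEEE Trans. Inf. Theory {\bf 40}, 1939 (1994).

\bibitem{Bi42} Z. W. Birnbaum, Ann. Math. Statist. {\bf 13}, 245 (1942).

\end{thebibliography}

\end{document}
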